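# Sharp Bounds on the Distribution of Treatment Effects from Finitely Many Predictions: The Scope of Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fava (2024) showed that a sharp bound on the share harmed by a treatment can be reached by subtracting one function of covariates from both potential outcomes. I determine how far this idea extends. The parameters are expectations $\mathbb E\,c(Y(1)-Y(0))$ with bounded, possibly vector outcomes, where $c$ is continuous or is the indicator of the closure of a connected open set. A Lipschitz family of dual bounds indexed by $k$ predicted numbers can attain the sharp lower bound for all outcome distributions if and only if $c$ is the indicator of a polyhedron with at most $k$ facets or the minimum of at most $k+1$ affine functions. In both cases, covariate adjustment of $k$ linear indices of the outcomes is sharp and gives finite-sample confidence bounds in randomized experiments. Adjusting the outcomes themselves attains the sharp bound in every model if and only if the indices can be chosen linearly independent.

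## 1 Introduction

The share of people harmed is one of many things an evaluator would like to know about individual treatment effects. How large are the losses? How many people gain only a little? How many lose on every outcome, or on at least one? An experiment only bounds these quantities, and the sharp bounds depend on the entire conditional distribution of each potential outcome given covariates.

Fava (2024) found a large simplification for the share harmed. Subtracting a prediction $s(X)$ from both potential outcomes leaves the treatment effect unchanged. Any bound computed from the two adjusted marginals is therefore valid, and a suitable $s$ makes it sharp. The researcher has to predict one number per individual instead of two distributions. I ask which other features of the distribution of treatment effects allow this, and whether a different use of finitely many predictions could reach more of them.

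I study lower bounds on
$$\theta=\mathbb E\,c(\tau),\qquad \tau=Y(1)-Y(0)\in\mathbb R^d,$$
with bounded outcomes. Upper bounds follow by changing the sign of the payoff $c$. The main results cover every continuous payoff and the indicator of every set that is the closure of a connected open set.

My first result extends covariate adjustment to two families of parameters (Theorem 1). One is the probability that $k$ linear indices of $\tau$ all fall below given thresholds. The other is the expected largest amount by which an index exceeds its threshold. Adjusting the $k$ indices gives the sharp lower bound on the first and the sharp upper bound on the second.

My main result is the converse (Theorem 2). Consider any family of dual bounds that depends in a Lipschitz way on $k$ predicted numbers and attains the sharp bound for all outcome distributions. Then the payoff belongs to one of those two families, with the same $k$. For these payoffs, therefore, covariate adjustment reaches every parameter that any such method reaches, and it uses the fewest predictions. No finite number suffices for the variance of the effect or for the share who lose on at least one of several outcomes.

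I then return to the original form of the method, which adjusts the outcomes rather than indices of them. It attains the sharp bound in every model exactly when the indices can be chosen linearly independent (Theorem 3). For scalar outcomes I also classify payoffs with finitely many jumps and affine asymptotes (Theorem 4). Table 1 collects some consequences.

**Table 1.** Implications of Theorems 2 and 3.

| Parameter | Bound | Predictions needed | Adjusting outcomes is always sharp |
|---|---|---|---|
| $P(\tau\le\delta)$, $d=1$ | lower | 1 | yes |
| $\mathbb E(\delta-\tau)_+$, $d=1$ | upper | 1 | yes |
| $P(a\le\tau\le b)$, $a<b$, $d=1$ | lower | 2 | no |
| $\mathbb E(\delta-\tau)_+$, $d=1$ | lower | no finite number | no |
| $\operatorname{Var}(\tau)$, $d=1$ | either | no finite number | no |
| $P(\tau_j\le0\text{ for all }j)$ | lower | $d$ | yes |
| $\mathbb E\max(0,-\tau_1,\dots,-\tau_d)$ | upper | $d$ | yes |
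| $P(\tau_j\le0\text{ for some }j)$, $d\ge2$ | lower | no finite number | no |

Sharp bounds on the distribution function of $\tau$ go back to Makarov (1982), and to Fan and Park (2010) with covariates. Firpo and Ridder (2019) show that these pointwise bounds need not give sharp bounds on other functionals. Ji, Lei and Spector (2023) introduce dual bounds for general payoffs, which learn a pair of functions of the outcome at each covariate value; Semenova (2023) develops a related approach. Du and Li (2026) use covariate adjustment for design-based inference on quantiles of individual effects. These papers construct bounds. To my knowledge, none characterizes the parameters for which adjustment, or any finite number of predictions, is enough.

The two-marginal formulas behind Theorem 1 are classical. The first is the multivariate Makarov bound (Li, Scarsini and Shaked, 1996; Embrechts and Puccetti, 2006). The second is of the type in Meilijson and Nádas (1979), and I prove it by the market-clearing argument of hedonic models (Chiappori, McCann and Nesheim, 2010). The new contribution is the converse in Theorems 2–4. Counting predictions follows the idea of elicitation complexity (Frongillo and Kash, 2021), and the count for continuous payoffs is related to tropical rank (Develin, Santos and Sturmfels, 2005). Theorem 3 uses the classical link between Riesz interpolation and simplicial cones (Aliprantis and Tourky, 2007).

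Section 2 gives the setup and the identification result. Sections 3 and 4 state the converses, Section 5 gives finite-sample inference, and Section 6 concludes. The Appendix contains the remaining proofs.

## 2 Setup and Identification via Adjusted Indices

**Assumption 1.** The covariates $X$ take values in a Euclidean space. The potential outcomes $Y(1),Y(0)\in\mathbb R^d$ are bounded. The treatment $D\in\{0,1\}$ is independent of $(X,Y(1),Y(0))$, with $0<P(D=1)<1$.

The data identify the laws of $(X,Y(1))$ and $(X,Y(0))$. I call this pair of laws a *model*, and write $\mu_x,\nu_x$ for the conditional laws of $Y(1),Y(0)$ given $X=x$. These laws may have atoms. Payoffs are Borel and locally bounded, and inequalities between vectors are coordinatewise.

Let $T(\mu,\nu)$ be the infimum of $\mathbb E\,c(U-V)$ over couplings of $U\sim\mu$ and $V\sim\nu$. The sharp lower bound $\theta^*$ is the infimum of $\theta$ over joint laws compatible with the model. By the usual measurable selection argument,
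$$\theta^*=\mathbb E\,T(\mu_X,\nu_X).\tag{1}$$
A bounded measurable $s$ with values in $\mathbb R^d$ induces the bound
$$\theta(s)=T\big(\operatorname{Law}(Y(1)-s(X)),\ \operatorname{Law}(Y(0)-s(X))\big)\le\theta^*.$$

**Definition 1.** A payoff is *adjustable* if every model has an $s$ with $\theta(s)=\theta^*$.

Dual bounds are a more general way to use predictions. Let $Q$ be a compact cube containing the outcomes. A *certificate* is a pair of bounded Borel functions with
$$f(u)-g(v)\le c(u-v)\qquad\text{for all }u,v\in Q.\tag{2}$$
It satisfies $\int f\,d\mu-\int g\,d\nu\le T(\mu,\nu)$, and it is *tight* for $(\mu,\nu)$ if equality holds. Given a family of certificates $(f_r,g_r)$, any prediction $r(X)$ gives the valid bound
$$\mathbb E f_{r(X)}(Y(1))-\mathbb E g_{r(X)}(Y(0)).$$
This bound is sharp exactly when the predicted certificate is tight for $(\mu_X,\nu_X)$ almost surely.

**Definition 2.** I say that *$k$ predictions suffice* for $c$ if every compact cube $Q$ has a family of certificates $(f_r,g_r)$, indexed by a subset of $\mathbb R^k$, such that:

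(i) the map $r\mapsto f_r$ is locally Lipschitz into $L^1(Q)$;

(ii) every pair of distributions on $Q$ has a tight certificate in the family.

Condition (i) prevents one from encoding a whole distribution in the digits of one number. It allows discontinuous certificates such as $f_r(u)=\mathbb I(u\le r)$.

Write $\rho(x)=\max(0,x_1,\dots,x_k)$. A *$k$-index payoff* is a payoff of one of the forms
$$c(t)=\mathbb I(Bt\le\delta),\tag{3}$$
$$c(t)=\ell(t)-\rho(Bt-\delta),\tag{4}$$
where $B$ is a $k\times d$ matrix, $\delta\in\mathbb R^k$ and $\ell$ is affine. In (3) the rows of $B$ are nonzero. The payoffs (4) are exactly the minima of at most $k+1$ affine functions. Define the indices $W(1)=BY(1)-\delta$ and $W(0)=BY(0)$.

**Theorem 1** (Sharpness of adjusted indices). *Let Assumption 1 hold. For the payoff (3),*
$$\theta^*=\max_s\ \big\{P(W(1)\le s(X))+P(W(0)\ge s(X))-1\big\}.$$
*For the payoff (4),*
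$$\theta^*=\ell(\mathbb E\tau)-\min_s\ \big\{\mathbb E\rho(W(1)-s(X))+\mathbb E\rho(s(X)-W(0))\big\}.$$
*Here $s$ ranges over bounded measurable functions into $\mathbb R^k$. In both cases $k$ predictions suffice. If the rows of $B$ are linearly independent, $c$ is adjustable.*

*Proof.* Fix $\mu,\nu$ on $Q$. For (3), take the certificates
$$f_r(u)=\mathbb I(Bu-\delta\le r),\qquad g_r(v)=1-\mathbb I(Bv\ge r).$$
By Kellerer (1984), the infimum of $\pi(S)$ over couplings $\pi$, for a Borel set $S$, equals the supremum of $\mu(A)+\nu(A')-1$ over Borel rectangles $A\times A'\subseteq S$. Apply this to $S=\{(u,v)\in Q^2:B(u-v)\le\delta\}$.

If $A$ is nonempty, let $r$ be the coordinatewise supremum of $Bu-\delta$ over $A$. Then $Bv\ge r$ on $A'$, so $(f_r,g_r)$ has value at least $\mu(A)+\nu(A')-1$. If $A$ is empty, that number is at most zero, and the coordinatewise supremum over $Q$ gives a value of at least zero. Hence $T(\mu,\nu)$ is the supremum of the values over $r$ in a fixed compact box. The value is upper semicontinuous in $r$, so the supremum is attained.

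For (4), subadditivity of $\rho$ gives the certificates
$$f_r(u)=\ell(u)-\rho(Bu-\delta-r),\qquad g_r(v)=\ell(v)-\ell(0)+\rho(r-Bv).$$
The function $G(r)=\mathbb E\rho(BU-\delta-r)+\mathbb E\rho(r-BV)$ is convex. Since $\rho(r)+\rho(-r)\ge\|r\|_\infty$, it has a minimizer $r$ in a compact box that does not depend on $(\mu,\nu)$.

Subdifferentiation of a convex Lipschitz integrand commutes with expectation (Bertsekas, 1973). There are therefore measurable subgradients $p(U)\in\partial\rho(BU-\delta-r)$ and $q(V)\in\partial\rho(r-BV)$ with $\mathbb Ep(U)=\mathbb Eq(V)$. With the convention $x_0=0$, a subgradient of $\rho$ at $x$ is a probability distribution on the labels $i\in\{0,\dots,k\}$ that maximize $x_i$. Draw one label from $p(U)$ and another from $q(V)$. They have the same law, so $U$ and $V$ can be coupled to share one label $I$. Under this coupling,
$$\rho(B(U-V)-\delta)\ge(BU-\delta-r)_I+(r-BV)_I=\rho(BU-\delta-r)+\rho(r-BV).$$
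Thus $(f_r,g_r)$ is tight.

Both families satisfy Definition 2. A maximizer $r=s(x)$ for $(\mu_x,\nu_x)$ can be chosen measurably (Brown and Purves, 1973), and (1) gives the two formulas. If the rows of $B$ are independent, write $s=B\tilde s$ with $\tilde s$ bounded. Applying $(f_0,g_0)$ to the outcomes adjusted by $\tilde s$ gives $\theta(\tilde s)\ge\theta^*$. ∎

**Remark 1.** With $d=k=1$, the first formula is the lower bound in Theorem 1 of Fava (2024), written in the form that remains sharp with ties (see Zhang and Richardson, 2024). The second bounds the magnitude of gains or losses. Its optimal adjustment is a median of the equal mixture of the conditional laws of $W(1)$ and $W(0)$. It can be fitted by one weighted median regression, without estimating either conditional distribution.

## 3 The Number of Predictions Needed for a Sharp Bound

Definition 2 does not require predictions to be subtracted from anything. They could be thresholds, scales, or the weights of a neural network that defines the certificate. The next theorem shows that this freedom reaches no further payoff in the following class.

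**Assumption 2.** Either $c$ is continuous, or $c$ is the indicator of a set $E\ne\mathbb R^d$ that is the closure of a nonempty connected open set.

**Theorem 2** (Only index payoffs allow finitely many predictions). *Let Assumption 2 hold and let $k\ge0$. Then $k$ predictions suffice for $c$ if and only if $c$ is a $k$-index payoff.*

The least number of predictions is thus the number of facets for a convex polyhedron, and the number of pieces minus one for a concave piecewise affine payoff. For every other payoff satisfying Assumption 2, no finite number suffices.

The proof places $Y(0)$ on finitely many points. Each point determines the tight certificate on a separate region of values of $Y(1)$, and these pieces can be varied independently. A failure of concavity or convexity allows arbitrarily many such regions. Otherwise there is one region for each distinct gradient of $c$, or each distinct normal to $E$.

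**Remark 2.** Theorem 2 concerns exact sharpness over all outcome distributions. It does not exclude good approximations from a growing number of predictions, or sharpness within a parametric model.

## 4 Adjusting the Outcomes Themselves

The bound $\theta(s)$ solves an unrestricted two-marginal problem after the adjustment. It may use a certificate of any shape, tailored to the model, so Theorem 2 does not apply to it. Its limitation is that all covariate values must share that one shape.

**Example 1** (A loss that no adjustment removes). Let $X$ take two equally likely values. In the first group, $Y(0)=0$ and $Y(1)=\pm1$ with equal probabilities. In the second, $Y(1)=0$ and $Y(0)=\pm1$ with equal probabilities. The model identifies $P(-1\le\tau\le1)=1$ and $\operatorname{Var}(\tau)=1$.

An adjustment moves the second group by some $r$ relative to the first. The adjusted marginals can then be coupled with mass $1/4$ on each of $(1,r-1)$ and $(-1,r+1)$, and mass $1/2$ on $(r,0)$. The differences are $2-r$, $-2-r$ and $r$. For every $r$, the induced lower bound on the probability is at most $3/4$, and the induced upper bound on the variance is at least $2$.

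I say that $c$ has a *binary gap* if $\sup_s\theta(s)<\theta^*$ in some model with a binary covariate and finitely supported outcomes.

**Theorem 3** (Adjustable payoffs). *Let Assumptions 1 and 2 hold.*

*(i) The payoff is adjustable if and only if it has the form (3) or (4) with linearly independent rows of $B$. This includes affine payoffs, with $k=0$.*

*(ii) If $c$ is concave or is the indicator of a convex set, and it is not adjustable, then it has a binary gap.*

### 4.1 Scalar Outcomes and Payoffs with Jumps

With one outcome, the classification extends to unions of intervals and to weighted sums of several points of the distribution function.

**Assumption 3.** The outcome is scalar and $c$ is not affine. The payoff has finitely many discontinuities. At each of them both one-sided limits exist, and $c$ equals one of them. There are constants $m_\pm,\gamma_\pm$ such that $c(t)-m_\pm t\to\gamma_\pm$ as $t\to\pm\infty$.

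Call two payoffs *equivalent* if one is a positive multiple of the other plus an affine function. Since $\mathbb E\tau$ does not depend on the coupling, equivalence preserves all the properties above. Call a payoff *confining* if $c(t)\to\sup c\in(-\infty,\infty]$ as $|t|\to\infty$.

**Theorem 4** (Scalar classification). *Let Assumptions 1 and 3 hold.*

*(i) If $c$ is equivalent to the indicator of a closed half-line or to $-|t-\delta|$ for some $\delta$, it is adjustable.*

*(ii) If $c$ is equivalent to the indicator of an open half-line or to a confining payoff, it is not adjustable. However, $\sup_s\theta(s)=\theta^*$ whenever $X$ takes finitely many values.*

*(iii) In every other case, $c$ has a binary gap.*

**Remark 3.** The two cases in (ii) differ in nature. For an open half-line, the only obstacle is that atoms can prevent a supremum from being attained. For a confining payoff, the proof approaches the sharp bound by moving the covariate groups far apart, which amounts to stratifying on $X$. Part (iii) includes every bounded monotone payoff satisfying Assumption 3, other than a single step.

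## 5 Finite-Sample Inference with Adjusted Indices

The sample-splitting argument of Fava (2024) extends to both families. Split an i.i.d. sample into an auxiliary part and a main part. Use the auxiliary part to fit a bounded $\hat s$ with values in $\mathbb R^k$, by any method. In the main part, set $U_i=W_i(1)-\hat s(X_i)$ for the $n_1\ge1$ treated units and $V_i=W_i(0)-\hat s(X_i)$ for the $n_0\ge1$ controls. Write $\hat{\mathbb E}_1,\hat{\mathbb E}_0$ for averages over the two arms, and let
$$\kappa_\alpha=\sum_{j=0}^1\left(\frac{k}{n_j}+\sqrt{\frac{k\log n_j+\log(2/\alpha)}{2n_j}}\right).$$

**Theorem 5** (Finite-sample validity). *Let Assumption 1 hold and let $\alpha\in(0,1)$. For any $\hat s$, with probability at least $1-\alpha$,*
$$P(B\tau\le\delta)\ \ge\ \max_r\big\{\hat{\mathbb E}_1\mathbb I(U\le r)+\hat{\mathbb E}_0\mathbb I(V\ge r)\big\}-1-\kappa_\alpha .$$
*If, given $\hat s$, each of $U$ and $V$ is supported in a cube of side $R$, then on the same event*
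$$\mathbb E\rho(B\tau-\delta)\ \le\ \min_r\big\{\hat{\mathbb E}_1\rho(U-r)+\hat{\mathbb E}_0\rho(r-V)\big\}+R\kappa_\alpha .$$

The optimization over $r$ corrects any constant error in $\hat s$. By Theorem 1, the population versions of both bounds are sharp at their respective optimal adjustments.

## 6 Conclusion

For continuous payoffs and closures of connected open events, a Lipschitz family with finitely many predictions can always attain the sharp bound only in two cases: polyhedral events and concave piecewise affine payoffs. Covariate adjustment of linear indices handles both with the fewest possible predictions. This extends the method to several outcomes and to upper bounds on the size of losses. It also explains why dual methods for parameters such as the variance must learn a whole function at each covariate value.

The classification does not cover general discontinuous payoffs of vector outcomes, or parameters that are not expectations of a payoff. Those cases remain open.

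## Appendix

### A.1 A Geometric Lemma

The following fact is standard in the study of local convexity (see Valentine, 1964). I include a proof.

**Lemma A.1.** *Let $E$ be as in Assumption 2 and not convex. There are $z\in\partial E$ and $h\neq0$ such that $z+rh\in\operatorname{int}E$ whenever $0<|r|\le1$.*

*Proof.* The set $O=\operatorname{int}E$ is connected, has closure $E$, and is not convex. Any two of its points are joined by a polygonal path in $O$. Hence there are $a,b,a'$ with $[a,b]\cup[b,a']\subset O$ and $[a,a']\not\subset O$; otherwise every such path could be shortened to a segment. These three points are not collinear.

Extend the two sides slightly beyond $a$ and $a'$, within $O$. The resulting triangle $\Delta$ has a point outside $O$ in its relative interior. Almost every linear functional on the plane of $\Delta$ has a unique maximizer on the compact set $\Delta\setminus O$. Choose one close to the height above the side opposite $b$. Its maximizer $z$ lies in the relative interior of $\Delta$. Near $z$, the level line through $z$ lies in $O$ except at $z$ itself. ∎

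### A.2 Proof of Theorem 2

Sufficiency is Theorem 1. Suppose that $k$ predictions suffice and that $c$ is not a $k$-index payoff. I construct a cube $Q$ and a bounded linear map $\Phi:L^1(Q)\to\mathbb R^{k+1}$ such that the points $\Phi(f_r)$ cover an open set. This is a contradiction, because a locally Lipschitz image of a subset of $\mathbb R^k$ is Lebesgue null in $\mathbb R^{k+1}$.

I use complementary slackness. If some certificate satisfies (2) with equality almost surely under a coupling, that coupling is optimal. Every certificate that is tight for its marginals then satisfies the same equality almost surely.

**Continuous payoffs.** Let $N=k+2$. I first find points $u_j,v_j$ and numbers $\lambda_j$, for $j\le N$, such that
$$c(u_i-v_i)+\lambda_i<c(u_i-v_j)+\lambda_j\qquad(i\ne j).\tag{A.1}$$

Suppose $c$ is not concave. Along some segment it falls strictly below its chord. After subtracting the chord and a small strictly convex quadratic, it has an interior minimum on that segment. Thus there are $z$, $h\ne0$, $a$ and $\beta>0$ with $c(z+rh)\ge c(z)+ar+\beta r^2$ for small $r$. For distinct small $r_j$, the choice $v_j=r_jh$, $u_j=z+r_jh$, $\lambda_j=ar_j$ satisfies (A.1).

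Suppose $c$ is concave. It is the infimum of its tangent planes at points of differentiability. Since it is not a minimum of $k+1$ affine functions, there are $N$ such points $z_j$ with distinct gradients. For $i\ne j$,
$$c\big((z_i+z_j)/2\big)>\big(c(z_i)+c(z_j)\big)/2,$$
because equality would make a supporting plane at the midpoint tangent at both endpoints. Now $u_j=z_j/2$, $v_j=-z_j/2$, $\lambda_j=-c(z_j)/2$ satisfy (A.1).

Let $Q$ contain all these points in its interior. For small $e\in\mathbb R^N$ with $e_1=0$, put
$$p_e(u)=\min_j\{c(u-v_j)+\lambda_j+e_j\}.$$
By (A.1), the $j$th term is the minimum on a fixed ball $\mathcal N_j\subset Q$ around $u_j$. Let $C_j\subseteq Q$ be the closed set on which it is minimal. These sets cover the connected set $Q$, so their intersection graph is connected.

Form a coupling by mixing the following laws. For each $j$, let $U$ be uniform on $\mathcal N_j$ and $V=v_j$. For each nonempty $C_i\cap C_j$, choose a point $w$ in it and add atoms at $(w,v_i)$ and $(w,v_j)$. Take $f=p_e$, $g(v_j)=\lambda_j+e_j$, and $g$ equal to a large constant elsewhere. This certificate holds with equality under the coupling.

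Let $(f_r,g_r)$ be tight for the marginals. Equality at the atoms shows that $g_r(v_j)-\lambda_j-e_j$ does not depend on $j$. Hence $f_r-p_e$ is almost everywhere constant on $\bigcup_j\mathcal N_j$. For $j=2,\dots,N$, let $\Phi_j(f)$ be the average of $f$ on $\mathcal N_j$ minus its average on $\mathcal N_1$. Then $\Phi(f_r)=\Phi(p_0)+(e_2,\dots,e_N)$, and these points cover an open subset of $\mathbb R^{k+1}$.

**Indicator payoffs.** Let $N=k+1$. I first find $u_j,v_j$, for $j\le N$, such that
$$u_i-v_i\in\partial E,\qquad u_i-v_j\in\operatorname{int}E\quad(i\ne j).\tag{A.2}$$
If $E$ is not convex, take $v_j=r_jh$ and $u_j=z+r_jh$, with $z,h$ from Lemma A.1 and distinct small $r_j$.

If $E$ is convex, it is the intersection of its tangent half-spaces (Rockafellar, 1970, Theorem 18.8). There are therefore $N$ boundary points $z_j$ with unique and distinct supporting half-spaces. The midpoint of any two is interior, since a half-space supporting $E$ at the midpoint would support it at both. Take $u_j=z_j/2$ and $v_j=-z_j/2$.

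Choose $Q$ and small balls $\mathcal N_j$ around $u_j$ as before. For small $e_j\in\mathbb R^d$, couple the uniform law on $\mathcal N_j$ with the point $v_j+e_j$. Take $f=\min_jc(\cdot-v_j-e_j)$, and let $g$ be zero at these points and one elsewhere. By (A.2), this certificate holds with equality under the coupling. A tight $f_r$ therefore equals $c(\cdot-v_j-e_j)$ plus a constant, almost everywhere on each $\mathcal N_j$.

Let $\chi_j$ be $c(\cdot-v_j)$ minus its average on $\mathcal N_j$, and let $\Phi_j(f)=\int_{\mathcal N_j}f\chi_j$. Then
$$\Phi_j(f_r)=\int_{\mathcal N_j}c(u-v_j-e_j)\chi_j(u)\,du,$$
which is a continuous function of $e_j$ alone. Both $E$ and its complement have positive measure near every point of $\partial E$. Thus $\chi_j$ is positive on $E+v_j$ and negative off it. The integral is consequently strictly smaller than at $e_j=0$ whenever $u_j-v_j-e_j\in\operatorname{int}E$, and such $e_j$ can be arbitrarily small. So the points $\Phi(f_r)$ cover a product of $k+1$ nondegenerate intervals. ∎

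### A.3 Restrictions from a Binary Covariate

Call a finite set $\Gamma$ of pairs $(u,v)$ *optimal* if some certificate holds with equality on it.

**Lemma A.2.** *Suppose $c$ has no binary gap, and let $\varepsilon>0$. For every finite set $A$ there is $t$ with*
$$c(a)+c(b)\le c(t)+c(a+b-t)+\varepsilon\qquad(a,b\in A).\tag{A.3}$$
*For every optimal $\Gamma$ and every $z$ there is $t$ with*
$$c(u-v)+c(z)\le c(u-t)+c(z+t-v)+\varepsilon\qquad((u,v)\in\Gamma).\tag{A.4}$$

*Proof.* Take two equally likely covariate groups in which $(Y(1),Y(0))$ is uniform on optimal sets $\Gamma$ and $\Gamma'$. This joint law attains $\theta^*$. An adjustment translates the second group by some $t$ relative to the first. Suppose that for every $t$ there are $(u,v)\in\Gamma$ and $(u',v')\in\Gamma'$ with
$$c(u-v)+c(u'-v')>c(u-v'-t)+c(u'+t-v)+\varepsilon.$$
Exchanging partners between these two pairs gives $\theta(s)\le\theta^*-\varepsilon/(2\max(|\Gamma|,|\Gamma'|))$ for every $s$. That is a binary gap. So for some $t$ the reverse inequality holds for all pairs.

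For (A.3), take $\Gamma=A\times\{0\}$ and $\Gamma'=\{0\}\times(-A)$. Both are optimal because one coordinate is constant. For (A.4), take $\Gamma'=\{(z,0)\}$. ∎

**Lemma A.3.** *Suppose $c$ is continuous outside a finite set and satisfies the conclusions of Lemma A.2. Suppose also that, for some $a_0$,*
$$\limsup_{|t|\to\infty}\ \{c(t)+c(2a_0-t)\}<2c(a_0).\tag{A.5}$$

*(i) There are $z_n\to z$ with $c(z_n)\to\kappa$ such that $c(a)+c(b)\le\kappa+c(a+b-z)$ whenever $c$ is continuous at $a+b-z$.*

*(ii) Let $p(u)=\min_j\{c(u-v_j)+\lambda_j\}$, with finitely many terms. Let $F$ be a finite set such that $c$ is continuous at every $u-v_j$ with $u\in F$. Join each $u\in F$ to the indices $j$ attaining $p(u)$, and suppose this graph connects all of $F$. Then for every $\varepsilon>0$ there is $t$ with*
$$\big|c(u-t)-c(u'-t)-p(u)+p(u')\big|\le\varepsilon\qquad(u,u'\in F).$$

*Proof.* (i) Let finite sets $A_n$ increase to a countable dense set containing $a_0$ and all discontinuities. Let $z_n$ satisfy (A.3) for $A_n$ and $\varepsilon=1/n$. By (A.5) the sequence is bounded, so along a subsequence $z_n\to z$ and $c(z_n)\to\kappa$. The inequality follows for $a,b$ in the dense set. It extends to all $a,b$, because $c$ is continuous at every point outside that set.

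(ii) The pairs $(u,v_j)$ joined in the graph form an optimal set $\Gamma$. Let $t_n$ satisfy (A.4) for $\Gamma$, $z_n$ and $\varepsilon=1/n$. By (i), for $(u,v)\in\Gamma$ and large $n$,
$$c(u-v)+c(z_n)-\tfrac1n\ \le\ c(u-t_n)+c(z_n+t_n-v)\ \le\ \kappa+c(u-v+z_n-z).$$
The middle term therefore tends to $c(u-v)+\kappa$. If $u$ and $u'$ share a partner $v$, subtraction gives $c(u-t_n)-c(u'-t_n)\to p(u)-p(u')$. Connectedness extends this to all of $F$. ∎

### A.4 Restrictions from a Continuous Covariate

**Lemma A.4.** *Suppose $c$ is adjustable. Fix a law for $X$, a cube $Q$, and bounded measurable functions $h_x\ne0$ and $w_x$. Put*
$$\lambda_x=c(w_x)-c(w_x-h_x),\qquad p_x(u)=\min\{c(u),\ c(u-h_x)+\lambda_x\}.$$
*There are a single Borel function $f$ and a bounded measurable $t_x$ such that, for almost every $x$, the function $f(\cdot+t_x)-p_x$ is Lebesgue-almost everywhere equal to a finite constant on $Q$.*

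*Proof.* Given $X=x$, give probability $1/3$ to each of $(w_x,0)$ and $(w_x,h_x)$. With the remaining probability, draw $Y(1)$ uniformly on $Q$ and let $Y(0)\in\{0,h_x\}$ attain the minimum in $p_x$. The certificate with $f=p_x$, $g(0)=0$ and $g(h_x)=\lambda_x$ holds with equality, so this joint law attains $\theta^*$.

Let $\theta(s)=\theta^*$ and $t_x=-s(x)$. The joint law of the adjusted outcomes is then an optimal coupling of its marginals. For a bounded Borel cost on a product of Polish spaces, every optimal coupling admits extended-real Borel functions $f,g$ that satisfy (2) everywhere, with equality almost surely (Beiglböck, Goldstern, Maresch and Schachermayer, 2009).

For almost every $x$, equality at the two atoms gives $g(h_x+t_x)-g(t_x)=\lambda_x$. Equality on the uniform part then gives $f(u+t_x)=g(t_x)+p_x(u)$ for almost every $u\in Q$. ∎

### A.5 Proof of Theorem 3

Sufficiency in (i) is Theorem 1. Steps 1 and 2 show that adjustability forces concavity of $c$ or convexity of $E$. Steps 3 and 4 show that such a payoff has the stated form if it has no binary gap. Together they prove both parts.

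**Step 1: A continuous adjustable payoff is concave.** Otherwise $c(z+h)+c(z-h)>2c(z)$ for some $z,h$. The function $G(u)=c(u)-c(u-h)$ then satisfies $G(z)<G(z+h)$.

Apply Lemma A.4 with $X$ uniform on $(G(z),G(z+h))$ and $h_x=h$. Let $w_x$ be the first point of the segment from $z$ to $z+h$ at which $G=x$, and let $Q$ contain that segment in its interior. Then $\lambda_x=x$. For $u$ near $z$ we have $p_x(u)=c(u)$ and $p_x(u+h)=c(u)+x$.

Hence, for almost every $x$, the set $\{u:f(u+h)-f(u)=x\}$ has positive Lebesgue measure. These uncountably many sets are disjoint, which is impossible.

**Step 2: An adjustable event is convex.** Otherwise Lemma A.1 gives $z\in\partial E$ and $h_0$ with $z\pm h_0\in\operatorname{int}E$. Let $\mathcal N$ be the open ball of radius $\eta$ around $z$, and let $X=h$ be uniform on a ball around $h_0$. Take both balls so small that $\mathcal N\pm h\subset E$ for every such $h$.

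Apply Lemma A.4 with $w_h=z$ and a large cube. Then $\lambda_h=0$ and $p_h(u)=p_h(u+h)=c(u)$ on $\mathcal N$. Let $\Sigma$ be the set of points with no neighborhood on which $f$ is almost everywhere constant. For almost every $h$ and all $u\in\mathcal N$,
$$u+t_h\in\Sigma\iff u\in\partial E\iff u+h+t_h\in\Sigma.\tag{A.6}$$

Choose a set $H$ of such $h$, of positive measure, on which both $h$ and $t_h$ vary by less than $\eta/3$. Fix $h,h'\in H$ and put $u=z+h-h'+t_h-t_{h'}\in\mathcal N$. By (A.6), the point $u+h'+t_{h'}=z+h+t_h$ lies in $\Sigma$. Hence so does $u+t_{h'}=z+h-h'+t_h$, and therefore $z+h-h'\in\partial E$.

By Steinhaus's theorem, $H-H$ contains a ball. But the boundary of a closed set has empty interior, a contradiction.

**Step 3: A concave payoff with no binary gap.** A concave function that is affine on a line is affine, with the same slope, on all parallel lines. So $c$ is a linear function plus a concave function of the projection onto a subspace, and the latter is affine on no line. The linear part cancels in (A.3) and (A.4), so both hold on that subspace. If the subspace is zero, $c$ is affine. Otherwise I may assume that $c$ is affine on no line of $\mathbb R^d$.

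The even concave function $c(t)+c(-t)$ then tends to $-\infty$ as $|t|\to\infty$. Indeed, an unbounded superlevel set would contain a line through zero, on which $c$ would be affine. Thus (A.5) holds with $a_0=0$.

By Lemma A.3(i), the function $c(z+\cdot)-c(z)$ is superadditive. Rename it $c$. For $r>0$, the ratio $c(rt)/r$ is nonincreasing by concavity, and by superadditivity it does not decrease when $r$ doubles. So $c$ is positively homogeneous, and hence Lipschitz.

The gradients of $c$ do not lie in a hyperplane, since otherwise $c$ would be affine in the normal direction. Choose points of differentiability $y_0,\dots,y_d$ with affinely independent gradients $b_0,\dots,b_d$. By homogeneity, as $L\to\infty$,
$$p_L(u)=\min_j\{c(u+Ly_j)-c(Ly_j)\}\ \longrightarrow\ p(u)=\min_j\langle b_j,u\rangle.$$
All terms of $p_L$ tie at zero, so Lemma A.3(ii) applies to every finite set containing zero. A diagonal argument gives $t_n$ with $c(u-t_n)-c(-t_n)\to p(u)$ for all rational $u$. The convergence is locally uniform because $c$ is Lipschitz.

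Suppose $|t_n|\to\infty$ along a subsequence with $e_n=t_n/|t_n|\to e$. Homogeneity gives $c(e_n-t_n)+c(-e_n-t_n)=2c(-t_n)$, so $p(e)+p(-e)=0$. Then all $\langle b_j,e\rangle$ are equal, contradicting affine independence. Hence a subsequence of $t_n$ converges, and $c$ is a translate of $p$ plus a constant. This is (4) with independent rows.

**Step 4: A convex event with no binary gap.** After removing the lineality space, I may assume that $E$ contains no line. For $a,b\in E$, the set $\{t\in E:a+b-t\in E\}$ is closed, convex and centrally symmetric. It contains no line, so it is compact. By (A.3) with $\varepsilon<1$, any finitely many of these sets intersect. They therefore share a point $z$.

The set $C=E-z$ is closed and convex, contains zero, and is closed under addition. So it is a pointed cone. Write $x\preceq y$ for $y-x\in C$.

Let $A,A'$ be finite sets with $a'\preceq a$ for all $a\in A$ and $a'\in A'$. The set $(A+z)\times A'$ is optimal. By (A.4) with $\varepsilon<1$, there is $t$ with $a'\preceq t\preceq a$ for all such $a,a'$. This is the Riesz interpolation property, and the rest of the argument is classical.

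If $0\preceq x\preceq y_1+y_2$ with $y_1,y_2\in C$, interpolate between $\{0,x-y_2\}$ and $\{x,y_1\}$. This gives $x=x_1+x_2$ with $0\preceq x_j\preceq y_j$. Induction extends the decomposition to any number of summands.

Suppose generators of distinct extreme rays satisfy $\sum_i\alpha_ie_i=\sum_j\beta_je'_j$, with positive coefficients and a nonempty left side. Decompose $\alpha_1e_1=\sum_jx_j$ with $0\preceq x_j\preceq\beta_je'_j$. Each $x_j$ lies on two distinct extreme rays and so is zero, a contradiction. The extreme rays are thus linearly independent. They generate $C$, which has nonempty interior. Hence $E$ has the form (3) with independent rows. ∎

### A.6 Proof of Theorem 4

Part (i) follows from Theorem 1.

**Part (ii), open half-lines.** It suffices to treat $c(t)=\mathbb I(t<0)$. The duality in the proof of Theorem 1 gives
$$T(\mu,\nu)=\sup_r\{\mu(-\infty,r]-\nu(-\infty,r]\}.$$
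Choosing $s(x)$ nearly optimal in each group shows that $\sup_s\theta(s)=\theta^*$.

To see that the supremum need not be attained, take two groups. In the first, $Y(0)=0$ and $Y(1)$ is uniform on $(-1,0)$. In the second, $Y(1)=0$ and $Y(0)$ is uniform on $(0,1)$. Then $\theta^*=1$. Translate the second group by $r$. If $r\ge0$, the two atoms can be paired with a nonnegative difference. If $r<0$, positive masses from the two uniform laws can be so paired. Thus $\theta(s)<1$ for every $s$.

**Part (ii), confining payoffs.** Let $|Y(j)|\le M$, let $X\in\{1,\dots,m\}$, and take $s(x)=Lx$ with $L>4M$. In any coupling of the adjusted marginals, each group has equal masses of treated and control outcomes matched outside the group. These matches have payoff at least $\inf_{|t|\ge L-2M}c(t)$. Rematching them within groups gives payoff at most $\sup_{|t|\le2M}c(t)$. For every $\varepsilon>0$, this raises the expectation by at most $\varepsilon$ once $L$ is large. Hence $\theta(s)\ge\theta^*-\varepsilon$.

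A nonconstant confining payoff is not concave. If it is continuous, Step 1 of Section A.5 shows that it is not adjustable. Otherwise let $z$ be a jump, and suppose $c$ is adjustable. If $c$ is unbounded, add a linear function so that $m_+=-m_->0$.

Apply Lemma A.4 with $X=h$ uniform on $[L,2L]$, $w_h=h/2$ and a large interval $Q$. As $L\to\infty$, $\lambda_h$ stays bounded, and it tends to zero when $c$ is bounded. For large $L$, both $c(z-h)+\lambda_h$ and $c(z+h)-\lambda_h$ therefore exceed the smaller one-sided limit of $c$ at $z$. So $p_h$ has isolated jumps at $z$ and at $z+h$.

Consider the points near which $f$ agrees almost everywhere with a function whose only discontinuity is a jump at that point. They are isolated from one another, so they form a countable set. For almost every $h$, this set contains $z+t_h$ and $z+h+t_h$. Its differences would then take uncountably many values, a contradiction.

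**Part (iii).** Suppose $c$ has no binary gap and is not equivalent to a confining payoff. Then $m_+\le m_-$. I show that $c$ is equivalent to $-|t-\delta|$ or to the indicator of a half-line.

*Case $m_+<m_-$.* Normalize to $m_\pm=\mp1$, so that (A.5) holds. The functions
$$p_L(u)=\min\{c(u+L)-c(L),\ c(u-L)-c(-L)\}$$
have a tie at zero and converge to $-|u|$. Lemma A.3(ii) gives $t_n$ with $c(u-t_n)-c(-t_n)\to-|u|$ for all rational $u$.

If $|t_n|\to\infty$ along a subsequence, the limit would be linear. So a subsequence converges to some $t$. Then $c(u-t)+|u|$ is constant on all but finitely many rationals. By Assumption 3, it is constant everywhere.

*Case $m_+=m_-$.* Normalize to $m_\pm=0$ and $\inf c=0$. Since $c$ is not confining, $\gamma_++\gamma_-<2\sup c$, which gives (A.5). The argument has three steps.

First, $\sup c=\max(\gamma_+,\gamma_-)$. Choose $u_1,u_2,v_1,v_2$ at mutual distances at least $L$. The cheaper of the two matchings is an optimal set $\Gamma$, by linear programming duality. Apply (A.4) with any fixed $z$. One of the two pairs has $|u-t|,|t-v|\ge L/2$, and $u-v$ has the sign of $u-t$ or of $t-v$. Letting $L\to\infty$ and $\varepsilon\to0$ gives $c(z)\le\max(\gamma_+,\gamma_-)$.

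Second, no continuity point $w$ has $0<c(w)<\gamma_++\gamma_-$. Otherwise consider
$$p_L(u)=\min\{c(u),\ c(u-L)+c(w)-c(w-L)\},$$
which has a tie at $w$. As $L\to\infty$,
$$p_L(y)\to\min\{c(y),c(w)\},\qquad p_L(L+y)\to\min\{\gamma_+,\ c(y)+c(w)-\gamma_-\}.$$
Choose a continuity point $y$ with $c(y)$ close to zero. Both limits are then strictly smaller at $y$ than at $w$.

Apply Lemma A.3(ii) to $F=\{y,w,L+y,L+w\}$. For some $\eta>0$ and all large $L$, it gives $t$ with
$$c(w-t)-c(y-t)\ge\eta,\qquad c(L+w-t)-c(L+y-t)\ge\eta.$$
Since $c$ has limits at infinity, the first inequality bounds $|t|$ and the second bounds $|t-L|$, uniformly in $L$. This is a contradiction.

These two steps show that $\min(\gamma_+,\gamma_-)=0$ and that $c$ takes only the values $0$ and $\sup c$. After scaling and reflection, $c$ is the indicator of a set $S$ made of a left half-line and finitely many bounded intervals. All these intervals, and the gaps between them, have positive length.

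Third, $S$ has no bounded component. For small $h>0$, the function $p=\min\{c,c(\cdot-h)\}$ is the indicator of $S\cap(S+h)$. Its two terms tie at all sufficiently negative points. Apply Lemma A.3(ii) along finite sets that contain such a point and increase to a dense set of points at which both terms are continuous. The resulting translations are bounded, because $p$ is not constant. In the limit, $S\cap(S+h)$ is a translate of $S$ up to finitely many points. But the intersection shortens every bounded component by $h$. So there are none, and $S$ is a half-line. ∎

### A.7 Proof of Theorem 5

Condition on the auxiliary sample and the treatment assignments. Let $F(r)=P(U\le r)$, and let $\hat F$ be its empirical version.

If $\hat F(r)>0$, lower $r$ to the coordinatewise maximum of the observations below it. This leaves $\hat F(r)$ unchanged and does not increase $F(r)$. To bound $\sup_r(\hat F-F)$, it therefore suffices to consider the $n_1^k$ points $(U_{i_1,1},\dots,U_{i_k,k})$.

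For each such point, condition on the at most $k$ observations that define it and apply Hoeffding's inequality to the others. A union bound gives
$$P\Big(\sup_r\{\hat F(r)-F(r)\}>k/n_1+\varepsilon\Big)\le n_1^k e^{-2n_1\varepsilon^2}.$$
The same argument applies to $-V$. With probability at least $1-\alpha$, the two suprema thus sum to at most $\kappa_\alpha$. The first claim follows because $P(B\tau\le\delta)\ge P(U\le r)+P(V\ge r)-1$ for every $r$.

For the second claim,
$$\mathbb E\rho(U-r)-\hat{\mathbb E}_1\rho(U-r)=\int_0^\infty(\hat F-F)(r+y\mathbf 1)\,dy.$$
The variable $\rho(U-r)$ ranges over an interval of length at most $R$, and the integrand vanishes outside that interval. The same holds for $\rho(r-V)$. Finally, $\mathbb E\rho(B\tau-\delta)\le\mathbb E\rho(U-r)+\mathbb E\rho(r-V)$ for every $r$, by subadditivity. ∎
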